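# Collaborative Filtering with Novelty: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Husain and Monteil measure the generalization of a collaborative filter by the total variation distance between the population of users and the population of their reconstructions. A filter that returns its input has error zero and recommends nothing. We ask how small the error can be when the filter must recommend $m$ new items. We study pairwise Markov random fields on $I$ items, at high temperature and with click probabilities bounded away from $0$ and $1$. With $n$ training users, the minimax error has order $\min\{1,m/\sqrt{n+I}\}$, for every $n$ and every $m$ up to a constant fraction of $I$. When item metadata confines interactions to a graph, $n$ is multiplied by the Caro–Wei number of that graph. This rate is sharp for nearly regular graphs once $n\ge\log I$. For arbitrary graphs it is sharp up to a logarithm, in an explicit range of $m$, once $n$ also exceeds the maximum degree. The lower bound applies to all algorithms, and the upper bound uses one pass over the data.

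## 1 Introduction

A recommender system is useful only if it shows users something they have not already chosen. Many successful systems, including linear models [17] and variational autoencoders [15], are nevertheless trained to reconstruct the user's history. Zero diagonals, dropout and latent bottlenecks are then used to keep them from copying it [18].

Husain and Monteil [12] proposed a formal generalization error for such systems. One passes a fresh user through the trained filter and compares the law of the output with the law of the users. They bound this error for latent models in terms of the geometry of item metadata. Two issues remain. The error does not penalize copying, so its unrestricted minimax value is zero. At the other extreme, a filter that discards its input must learn the whole user distribution. Recommenders operate between these extremes, which raises the question: *how many new items can a filter trained on $n$ users recommend before its outputs stop looking like users?*

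We answer this question for pairwise models of clicks. Without metadata, the answer is of order $\sqrt{n+I}$, until it reaches the size of the catalogue. The first $I$ training users therefore improve the answer by at most a constant factor. Beyond that point the optimal error is $m/\sqrt n$, with no dependence on the catalogue size, although the model has order $I^2$ parameters.

Our contributions are the following.

- **A lower bound for every filter.** It allows edits that depend on the data, on the user and on each other in any way.
- **(EditCF) A matching algorithm.** Its analysis shows that the estimation errors at different items add in squares.
- **The value of metadata.** A single graph parameter governs the gain from metadata. We also show that, on nearly regular graphs, a latent bottleneck that loses a constant amount of entropy per item costs as much as density estimation.

## 2 Preliminaries on Collaborative Filtering

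This section introduces the model and then reviews the closest earlier results.

**Users and item metadata.** A user is a vector $x\in\{-1,1\}^I$, where $x_i=1$ means that item $i$ was clicked. Metadata is represented by a known graph $G$ on the items, which lists the pairs that may interact. For example, $G$ may join items whose embeddings are close. The complete graph represents the absence of metadata. Write

$$d_i=1+\deg(i),\qquad \underline d=\min_i d_i,\qquad \bar d=\max_i d_i,\qquad \kappa=\sum_i \frac1{d_i}.$$

The quantity $\kappa$ is the Caro–Wei lower bound on the independence number of $G$. Let $L\le 1+\log_2 I$ be the number of distinct values of $\lfloor\log_2 d_i\rfloor$.

Fix $0<\beta<1/2$ and $0<\pi_-<\pi_+<1$. The class $\mathcal P_G$ consists of the distributions

$$P(x)\propto\exp\big(h\cdot x+\tfrac12x^\top Jx\big)$$

such that $J$ is symmetric and supported on the edges of $G$, its operator norm satisfies $\|J\|\le\beta$, and every click probability lies in $[\pi_-,\pi_+]$. These are binary counterparts of the Markov random fields used for recommendation in [17].

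We write $|\cdot|$ for the Euclidean norm. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$, $\pi_\pm$ and a confidence level $\gamma\in(0,1)$, unless stated otherwise.

**Learning and preserving a distribution.** Devroye, Mehrabian and Reddad [8] showed that the minimax total variation rate for estimating Ising models on $G$ is of order $\min\{1,(\sum_i d_i/n)^{1/2}\}$. Sampling from their estimator gives a filter that ignores its input. The square-root law of steganography says that order $\sqrt I$ changes can go undetected. Filler, Ker and Fridrich [10] proved it for Markov sources and independent edits, with no training sample.

Resampling items from learned conditionals goes back to the dependency networks of Heckerman et al. [11]. Koehler, Lee and Vuong [14] analyze learned Glauber dynamics by comparison with the true dynamics. Jayakumar et al. [13] study learning from approximately stationary distributions. Sample amplification [2, 3] is another task that can be easier than learning, but it enlarges a dataset, whereas we must alter a designated user. To our knowledge, the minimax cost of doing so has not been determined before.

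## 3 Generalization under a Novelty Constraint

A collaborative filter $C$ maps a dataset $\mathcal D\sim P^n$ to a Markov kernel $C_{\mathcal D}$ on users. Throughout, $n,m\ge1$ are integers, $X\sim P$ is a fresh user, and $Y\sim C_{\mathcal D}(\cdot\mid X)$ is the output. The generalization error of [12] is

$$\mathcal E_{n,P}(C)=\mathbb E_{\mathcal D}\,d_{\rm TV}(PC_{\mathcal D},P).$$

**Proposition 3.1.** *The filter $Y=X$ has error zero for every $n$ and $P$.*

*Proof.* For this filter, $PC_{\mathcal D}=P$. ∎

The filter called the identity in [12] is a different one, which memorizes the training users. Proposition 3.1 shows that the minimax lower bound in the appendix of [12] requires a restriction on $C$. We impose the restriction that $C$ must recommend something.

**Definition 3.2 (Novelty).** Let $S=\{i:X_i\ne Y_i\}$. A filter is *$m$-moving* if $\Pr(|S|\ge m)\ge\gamma$ for every $P\in\mathcal P_G$. It is *$m$-novel* if the same holds with $S$ replaced by the set of new items, $\{i:X_i=-1,\ Y_i=1\}$. Define

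$$\mathcal E^*(n,m,G)=\inf_{C\ m\text{-novel}}\ \sup_{P\in\mathcal P_G}\mathcal E_{n,P}(C).$$

Every $m$-novel filter is $m$-moving. We prove the lower bound under the weaker requirement and the upper bound under the stronger one.

**Theorem 3.3.**

*(a) If $n+\bar d\ge\log I$, then every $m$-moving filter satisfies*

$$\sup_{P\in\mathcal P_G}\mathcal E_{n,P}(C)\gtrsim\frac1L\min\Big\{1,\frac{m}{\sqrt{(n+\bar d)\kappa}}\Big\}.$$

*(b) There is a constant $c>0$ such that, for every $n$ and every $m\le c\,\underline d\kappa$,*

$$\mathcal E^*(n,m,G)\lesssim\min\Big\{1,\frac m{\sqrt{I+n\kappa}}\Big\}.$$

*Proof.* (Sketch; the full proof is in the Appendix.) For (a), we put a prior on $P$ and consider the logarithm of the ratio of $P(x)$ to its posterior mean. A filter with small error must nearly preserve this quantity along the pair $(X,Y)$. The posterior remains spread out in every direction, so no choice of edits can preserve it. For (b), we analyze the algorithm of Section 4. ∎

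Call $G$ *nearly $d$-regular* if $d\le d_i\le2d$ for all $i$. Any other fixed ratio would do.

**Corollary 3.4.** *If $G$ is nearly $d$-regular, $n+d\ge\log I$ and $m\le cI/2$, then*

$$\mathcal E^*(n,m,G)\asymp\min\Big\{1,\frac m{\sqrt{I(1+n/d)}}\Big\}.$$

*For the complete graph this is $\min\{1,m/\sqrt{n+I}\}$, for every $n\ge1$.*

*Proof.* Here $L\le2$ and $I/(2d)\le\kappa\le I/d$. ∎

For an arbitrary graph with $n\ge\max\{\bar d,\log I\}$, we have $I\le n\kappa$, so the two bounds of Theorem 3.3 agree up to the factor $L$.

We now turn to latent filters, which encode $X$ as a code $Z$ and generate $Y$ from $(Z,\mathcal D)$.

**Corollary 3.5.** *Let $G$ be nearly $d$-regular with $n+d\ge\log I$. Suppose that a latent filter has conditional entropy $H(X\mid Z,\mathcal D)\ge\zeta I$ for all $P\in\mathcal P_G$, where $\zeta>0$. Then, with a constant that also depends on $\zeta$,*

$$\sup_{P\in\mathcal P_G}\mathcal E_{n,P}(C)\gtrsim\min\{1,\sqrt{Id/n}\}.$$

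*Proof.* Let $h_2$ be the binary entropy. Data processing, subadditivity and concavity give $\zeta I\le H(X\mid Y)\le I\,h_2(\mathbb E|S|/I)$. Hence $\mathbb E|S|\ge\zeta'I$ for some $\zeta'>0$ depending only on $\zeta$. It follows that $\Pr(|S|\ge\zeta'I/2)\ge\zeta'/2$. Apply Theorem 3.3(a) with $m=\lceil\zeta'I/2\rceil$ and $\gamma=\zeta'/2$. ∎

This is the density estimation rate of [8]. A latent filter with such a bottleneck therefore has no better worst-case rate than a decoder that never sees the user.

## 4 EditCF: attaining the optimal error

The algorithm is a dependency network [11], started at the user and stopped early. We specify which conditionals it uses, which items it visits and how long it runs.

**Learning the conditionals.** The conditional mean of $X_i$ given the other items is $\tanh g_i(X)$, where $g_i(x)=h_i+(Jx)_i$. Put $n_0=\lfloor n/2\rfloor$. If $n_0<d_i$, set $\hat g_i=0$. Otherwise, let $\hat\mu$ be the mean of the first $n_0$ users and put $z(x)=(1,(x_j-\hat\mu_j)_{j\sim i})$. On the next $n_0$ users $X^1,\dots,X^{n_0}$, run

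$$\omega_1=0,\qquad \omega_{t+1}=\Pi\Big[\omega_t-\frac{\tanh(\omega_t\cdot z(X^t))-X^t_i}{\lambda t}\,z(X^t)\Big].\tag{1}$$

Here $\Pi$ projects onto the centered Euclidean ball of radius $R_0$, and $R_0,\lambda$ are constants fixed in the Appendix. Set $\hat g_i=\omega_{n_0+1}\cdot z$. Training takes $O(n\sum_i d_i)$ operations.

**Choosing the items.** Let $W=I+n\kappa$. One step of the filter draws item $i$ with probability

$$w_i=\frac{1+n/d_i}{W}$$

and resamples $x_i$ with mean $\tanh\hat g_i(x)$. Items with few neighbours are visited more often because their conditionals are known more accurately. Call this kernel $Q$. EditCF applies $Q$ a number of times $T\asymp m$.

**Why the errors cancel.** Put $e_i=\tanh\hat g_i-\tanh g_i$ and $\xi_i(x)=x_i/(2P(x_i\mid x_{-i}))$. Resampling item $i$ changes $P(x)$ by $P(x_{-i})x_ie_i(x)/2$. Therefore

$$\frac{PQ}{P}-1=\sum_iw_i\xi_ie_i.\tag{2}$$

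The terms of this sum are nearly orthogonal. The next lemma makes this precise, in the spirit of the Skorokhod isometry and of discrete Bochner identities [7]. Write $\partial_jf$ for half the difference between the values of $f$ at $x_j=1$ and $x_j=-1$.

**Lemma 4.1.** *Let $P\in\mathcal P_G$. If each $f_i$ does not depend on $x_i$, then*

$$\mathbb E_P\Big(\sum_i\xi_if_i\Big)^2\lesssim\sum_i\mathbb E_P\Big[f_i^2\cosh^2g_i+\sum_j(\partial_jf_i)^2\Big].$$

For $f_i=e_i$, the $i$th term on the right has expected size $O(d_i/(n+d_i))$. The weights $w_i$ minimize $\sum_iw_i^2d_i/(n+d_i)$, and the minimum is $1/W$. Each step thus costs $O(W^{-1/2})$.

## 5 Examples

The table compares the optimal error with the density estimation rate of [8]. All rates are truncated at $1$, with $n\ge\log I$ and $m$ at most a small constant times $I$. In the second row, $G$ joins items whose embeddings are within distance $r$, and every such neighbourhood is assumed to contain order $Ir^k$ items.

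| Metadata | Order of $\kappa$ | Density estimation | $m$ new items |
|---|---|---|---|
| None | $1$ | $I/\sqrt n$ | $m/\sqrt{I+n}$ |
| Evenly spread $k$-dimensional embedding | $r^{-k}$ | $I\sqrt{r^k/n}$ | $m/\sqrt{I+nr^{-k}}$ |
| Independent items | $I$ | $\sqrt{I/n}$ | $m/\sqrt{nI}$ |
| Half in a clique, half isolated, $n\ge I$ | $I$ | $I/\sqrt n$ | $m/\sqrt{nI}$ |

For a comparison with earlier methods, take the complete graph and $n=I^{3/2}$. Density estimation gives no nontrivial bound. The square-root law without data gives $m/\sqrt I$. Comparing the learned and true Glauber trajectories in relative entropy, with error $I/n$ per conditional, gives $\sqrt{mI/n}$. Both of the latter bounds permit only order $I^{1/2}$ new items. Corollary 3.4 shows that the correct order is $I^{3/4}$.

## 6 Conclusion

Requiring a filter to recommend new items gives the generalization error of [12] a nontrivial minimax theory. We determined its rate on nearly regular graphs, including the case without metadata. On irregular graphs our bounds differ by the factor $L$, and may differ by more when $n<\bar d$. Our constants depend on the range of click probabilities, so the regime in which these probabilities vanish with $I$ remains open, as does low temperature. The results concern distributional error and make no claim about ranking metrics.

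## A Appendix

### A.1 Cited tools

**(T1) Poincaré inequality** ([9, Theorem 1], applied to $J+\beta\,\mathrm{Id}$). Let $\Lambda=(1-2\beta)^{-1}$. For $\|J\|\le\beta$ and any field $h$,

$$\operatorname{Var}f\le\Lambda\sum_i\mathbb E(\partial_if)^2.$$

In particular, $\operatorname{Cov}(X)\preceq\Lambda\,\mathrm{Id}$. Since this holds for every field, integrating twice gives $\log\mathbb Ee^{a\cdot(X-\mathbb EX)}\le\Lambda|a|^2/2$.

**(T2) Strong log-concavity** [1, 6]. Suppose that $\theta$ has density $e^{-|\theta|^2/(2\tau^2)}$ times a log-concave function, which may vanish outside a convex set. For Lipschitz $f$, $q\ge2$ and any vector $v$,

$$\|f-\mathbb Ef\|_q\lesssim\tau\sqrt q\,\big\||\nabla f|\big\|_q,\qquad\log\mathbb Ee^{v\cdot(\theta-\mathbb E\theta)}\le\tau^2|v|^2/2.$$

**(T3) Random matrices** [4, Theorem 1.1]. If $J$ is symmetric, with independent $\mathcal N(0,\tau^2)$ entries on the edges of $G$ and zeros elsewhere, then $\mathbb E\|J\|\lesssim\tau(\sqrt{\bar d}+\sqrt{\log I})$.

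### A.2 Proof of the lower bound

We begin with an inequality valid for any family of positive distributions $P_\theta$ on a finite set. It quantifies the classical principle that a kernel preserving a statistical experiment preserves its likelihood ratios [5].

Draw $\theta$ from a prior, and then draw $(\mathcal D,X,Y)$ under $P_\theta$. Let $\bar{\mathcal E}=\mathbb E_\theta\,\mathcal E_{n,P_\theta}(C)$. For a $\sigma$-field $\mathcal F$ with $\sigma(\mathcal D)\subseteq\mathcal F\subseteq\sigma(\mathcal D,\theta)$, define

$$\bar P(x)=\mathbb E[P_\theta(x)\mid\mathcal F],\qquad\iota(x)=\log\frac{P_\theta(x)}{\bar P(x)},\qquad\bar\iota=\sum_xP_\theta(x)\iota(x).$$

Put $\Delta=\iota(X)-\iota(Y)$ and $\psi(r)=\min\{r,r^2\}$.

**Lemma A.1.** *For every filter and every $R>0$,*

$$\bar{\mathcal E}\ge\frac1{8eR}\,\mathbb E\Big[\psi(\min\{|\Delta|,R\})\,\mathbf 1\{|\iota(X)-\bar\iota|\le R\}\Big].$$

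*Proof.* Let $t$ be a real function of $(\theta,\mathcal D)$. Put $f(x)=\mathbf 1\{\iota(x)>t\}$ and $\tilde f(x)=\mathbb E[e^tf(x)\mid\mathcal F]$. Since $e^tf(x)\le P_\theta(x)/\bar P(x)$, both functions take values in $[0,1]$. Both are determined by $(\theta,\mathcal D)$, so

$$\mathbb E[f(X)-f(Y)]-\mathbb E[\tilde f(X)-\tilde f(Y)]\le2\bar{\mathcal E}.$$

The kernel $C_{\mathcal D}$ is $\mathcal F$-measurable. Hence

$$\mathbb E[\tilde f(X)-\tilde f(Y)]=\mathbb E\sum_{x,y}\bar P(x)C_{\mathcal D}(y\mid x)\,e^t(f(x)-f(y))=\mathbb E\big[e^{t-\iota(X)}(f(X)-f(Y))\big].$$

We obtain

$$\mathbb E\big[(1-e^{t-\iota(X)})(f(X)-f(Y))\big]\le2\bar{\mathcal E}.$$

The integrand is nonnegative. It is at least $1-e^{-|t-\iota(X)|}$ when $t$ lies strictly between $\iota(X)$ and $\iota(Y)$.

Take $t=\bar\iota+s$ and average over $s\in[-2R,2R]$. When $|\iota(X)-\bar\iota|\le R$, this range includes every threshold within $R$ of $\iota(X)$. The lemma follows from $\int_0^r(1-e^{-s})\,ds\ge\psi(r)/e$. ∎

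**Proof of Theorem 3.3(a).** Set $N=n+\bar d$ and $\tau=\epsilon/\sqrt N$, where $\epsilon\in(0,1)$ is a small constant. Implicit constants in this proof do not depend on $\epsilon$.

**Step 1: features that detect every edit.** Choose $\mu',\mu''\in(2\pi_--1,2\pi_+-1)$ with $|\mu'|\ne|\mu''|$. Let $\eta\in(0,1)$ be smaller than their distances to the endpoints. Take a maximum cut of $G$, and let $\mu_i^0$ equal $\mu'$ on one side and $\mu''$ on the other. Define a feature vector $\phi$, indexed by vertices and edges, by

$$\phi_i(x)=x_i-\mu_i^0,\qquad\phi_{ij}(x)=(x_i-\mu_i^0)(x_j-\mu_j^0).$$

For a set of items $B$, let $\phi_B$ collect the features involving an item of $B$. There are at most $\operatorname{vol}(B)=\sum_{i\in B}d_i$ of them. If $x$ and $y$ differ exactly on $S$, then

$$|\phi_B(x)-\phi_B(y)|^2\gtrsim\operatorname{vol}(S\cap B).\tag{3}$$

To see this, let $i\in S\cap B$. Its vertex feature changes by $2$, and at least $(d_i-1)/2$ of its edges $ij$ cross the cut. The feature of such an edge changes by $2|x_j-\mu_j^0|\gtrsim1$ if $j\notin S$. It changes by $2|x_i\mu_j^0+x_j\mu_i^0|\ge2\big||\mu'|-|\mu''|\big|$ if $j\in S$. Each edge is counted at most twice, which proves (3).

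Let $x^{\oplus i}$ denote $x$ with item $i$ flipped. One flip changes a feature by at most $4$, so

$$|\phi_B(x)-\phi_B(x^{\oplus i})|^2\le16\bar d,\qquad\sum_i|\phi_B(x)-\phi_B(x^{\oplus i})|^2\le32\operatorname{vol}(B).\tag{4}$$

**Step 2: the prior.** Index $\theta$ like $\phi$, and let $J$ be the symmetric matrix of its edge coordinates. Let $\rho$ be $\mathcal N(0,\tau^2\mathrm{Id})$ conditioned on the convex set $\mathcal K=\{\|J\|\le\beta\}$. Put

$$P_\theta(x)=\exp\big(b\cdot x+\theta\cdot\phi(x)-A(\theta)\big),\qquad\delta(\theta)=\mathbb E_{P_\theta}X-\mu^0,$$

where $A$ is the log-partition function. We choose the fixed vector $b$ to minimize

$$\mathbb E_\rho\log\sum_x\exp\big(b\cdot(x-\mu^0)+\theta\cdot\phi(x)\big).$$

This function of $b$ is smooth, and it is coercive because $\mu^0$ is interior to the cube. Its gradient vanishes at the minimizer, so $\mathbb E_\rho\delta=0$.

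Let $M_i=(\delta_i^2+\sum_{j\sim i}\delta_j^2)^{1/2}$ and $M=\max_iM_i$. Consider a direction $u$ with vertex part $u^0$ and edge matrix $U$. Then $\partial_i(u\cdot\phi)=u_i^0+(U(x-\mu^0))_i$. For $\theta\in\mathcal K$, (T1) gives

$$\sigma_\theta(u):=\operatorname{Var}_{P_\theta}(u\cdot\phi)^{1/2}\lesssim|u|+|U\delta(\theta)|,\qquad|D_u\delta(\theta)|\lesssim\sigma_\theta(u).\tag{5}$$

The second bound holds because the directional derivative $D_u\delta$ equals $\operatorname{Cov}_{P_\theta}(X,u\cdot\phi)$.

Cauchy–Schwarz in each row gives $|U\delta|\le\sqrt2\,|u|M$. Thus the gradients of $\delta_j$ and $M_i$ have norm $\lesssim1+M$. Since $\mathbb E_\rho\delta=0$, (T2) gives, for $q\ge2$,

$$\mathbb E_\rho M_i\lesssim\tau\sqrt{\bar d}\,(1+\|M\|_2),\qquad\|M_i-\mathbb E_\rho M_i\|_q\lesssim\tau\sqrt q\,(1+\|M\|_q).$$

Take $q=2N$, so that $I^{1/q}\le\sqrt e$. Then

$$\|M\|_q\le I^{1/q}\max_i\|M_i\|_q\lesssim\epsilon(1+\|M\|_q).$$

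As $M$ is bounded, we get $\|M\|_q\lesssim\epsilon$ for small $\epsilon$. Markov's inequality now yields

$$\rho(M>\eta)\le(O(\epsilon))^{2N}\lesssim\epsilon^2e^{-2N}\le\frac{\epsilon^2}{NI}.\tag{6}$$

If $\theta\in\mathcal K$ and $M\le\eta$, then $P_\theta\in\mathcal P_G$. By (6) and (T3), the set $\mathcal G=\{\|J\|\le\beta/2,\ M\le\eta\}$ has $\rho(\mathcal G)\ge1/2$ for small $\epsilon$.

**Step 3: curvature along segments.** Let $\theta\in\mathcal G$ and $\|U\|\le\beta/2$. Then $\theta+su\in\mathcal K$ for $|s|\le1$. By (5), the Lipschitz function $y(s)=|u|+|U\delta(\theta+su)|$ satisfies $|y'|\lesssim y$ almost everywhere, and $y(0)\lesssim|u|$. Grönwall's inequality gives $\sigma_{\theta+su}(u)\lesssim|u|$ on the whole segment. Therefore

$$A(\theta+u)+A(\theta-u)-2A(\theta)=\int_{-1}^1(1-|s|)\,\sigma_{\theta+su}(u)^2\,ds\lesssim|u|^2.\tag{7}$$

No smallness of $|u|$ is required.

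**Step 4: the posterior.** Fix $B$, and let $\vartheta$ be the coordinates of $\theta$ corresponding to $\phi_B$. Let $\mathcal F$ be generated by $\mathcal D$ and the other coordinates of $\theta$. Given $\mathcal F$ and $X=x$, the density of $\vartheta$ is

$$\nu(\vartheta)\propto\mathbf 1_{\mathcal K}(\theta)\exp\Big(-\frac{|\vartheta|^2}{2\tau^2}-(n+1)A(\theta)+\text{a linear function of }\vartheta\Big).$$

Conditioning further on $Y$ does not change $\nu$, because $Y$ is generated from $(\mathcal D,X)$. Since $A$ is convex, (T2) applies to $\nu$.

Let $u$ be supported on the coordinates of $\vartheta$, with $\|U\|\le\beta/2$. As $(n+1)\tau^2\le\epsilon^2$, (7) gives, for small $\epsilon$,

$$\sqrt{\nu(\vartheta+u)\nu(\vartheta-u)}\ge e^{-|u|^2/\tau^2}\nu(\vartheta)\qquad\text{whenever }\theta\in\mathcal G.\tag{8}$$

For any fixed $y$, the difference $\Delta=\iota(x)-\iota(y)$ is affine in $\vartheta$, with slope $v=\phi_B(x)-\phi_B(y)$. Put $K=\tau^2|v|^2$. By Bayes' rule, $e^{-\Delta}\nu$ is the posterior density given $\mathcal F$ and $X=y$. Hence

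$$\mathbb E_\nu e^{-\Delta}=1.\tag{9}$$

Jensen's inequality and (T2) imply $0\le\mathbb E_\nu\Delta\le K/2$ and $\operatorname{Var}_\nu\Delta\le K$. For $y=x^{\oplus i}$, (4) gives $K\le16\epsilon^2\le1$, so $\mathbb E_\nu\Delta^2\le2K$. Apply (T1) to $\iota$, conditionally on $(\theta,\mathcal D)$, and then use (4):

$$\mathbb E(\iota(X)-\bar\iota)^2\lesssim\sum_i\mathbb E\big(\iota(X)-\iota(X^{\oplus i})\big)^2\lesssim\tau^2\operatorname{vol}(B).\tag{10}$$

**Step 5: every edit changes $\iota$.** We claim that there is $c_1>0$, depending only on $\gamma$, such that for all $x,y$,

$$\nu\big(\theta\in\mathcal G,\ \psi(|\Delta|)<c_1K\big)\le\gamma/8.\tag{11}$$

We may assume $K>0$. Choose $K_0\ge16$ with $e^{-K_0/32}\le\gamma/8$, and an integer $\ell\ge4e/\gamma$.

Suppose first that $K\le K_0$. Let

$$F=\{\vartheta:\theta\in\mathcal G,\ |\Delta|<\sqrt K/(2\ell)\},\qquad u=\frac{\tau v}{\ell|v|}.$$

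Translation by $u$ increases $\Delta$ by $\sqrt K/\ell$, so the sets $F+ju$, $|j|\le\ell$, are disjoint. Since $|ju|\le\tau$, (8) applies to these shifts for small $\epsilon$. It gives $\nu(F+ju)+\nu(F-ju)\ge2\nu(F)/e$. Summing over $1\le j\le\ell$ yields $\nu(F)\le e/(2\ell)\le\gamma/8$. On the rest of $\mathcal G$,

$$\psi(|\Delta|)\ge K\min\{(2\ell)^{-2},(2\ell\sqrt{K_0})^{-1}\}.$$

Suppose next that $K>K_0$. Let $F=\{\vartheta:\theta\in\mathcal G,\ \Delta\le K/16\}$ and $u=\tau^2v/4$. The entries of $v$ have absolute value at most $8$, so $\|U\|\le2\tau^2\bar d\le\beta/2$ for small $\epsilon$. By (8), Cauchy–Schwarz and (9),

$$e^{-K/16}\nu(F)\le\nu(F-u)^{1/2}\le\nu(\Delta\le-3K/16)^{1/2}\le e^{-3K/32}.$$

Thus $\nu(F)\le e^{-K/32}\le\gamma/8$. On the rest of $\mathcal G$ we have $\psi(|\Delta|)\ge K/16$. This proves (11).

**Step 6: summing over degrees.** Partition the items into $B_1,\dots,B_L$ according to $\lfloor\log_2d_i\rfloor$. Put $\kappa_k=\sum_{i\in B_k}1/d_i$ and $m_k=|S\cap B_k|$. Within a class, the $d_i$ differ by at most a factor of two, so

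$$\frac{\operatorname{vol}(S\cap B_k)}{\sqrt{\operatorname{vol}(B_k)}}\ge\frac{m_k}{2\sqrt{\kappa_k}}.\tag{12}$$

Apply Steps 4 and 5 to each $B_k$ with $(x,y)=(X,Y)$, adding a subscript $k$ to the notation. Set $R_k=c_2\tau\sqrt{L\operatorname{vol}(B_k)}$. By (10), a sufficiently large constant $c_2\ge1$ ensures

$$\Pr(|\iota_k(X)-\bar\iota_k|>R_k)\le\frac\gamma{8L}.$$

Let $\mathcal T$ be the event that $\theta\in\mathcal G$, $|S|\ge m$, and $|\iota_k(X)-\bar\iota_k|\le R_k$ for all $k$. Since the filter is $m$-moving, $\Pr(\mathcal T)\ge\gamma/2-\gamma/8=3\gamma/8$.

Let $\mathcal A_k=\{\psi(|\Delta_k|)\ge c_1K_k\}$. On this event, (3) shows that both $\psi(|\Delta_k|)$ and $R_k^2$ are $\gtrsim\tau^2\operatorname{vol}(S\cap B_k)$. Lemma A.1 and (12) therefore give

$$\bar{\mathcal E}\gtrsim\mathbb E\Big[\mathbf 1_{\mathcal T\cap\mathcal A_k}\min\Big\{1,\frac{\tau m_k}{\sqrt{L\kappa_k}}\Big\}\Big].\tag{13}$$

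Put $a_k=\max\{1,\sqrt{L\kappa_k/\kappa}\}$. Cauchy–Schwarz gives $\sum_ka_k\le2L$. On $\mathcal T$,

$$a_k\min\Big\{1,\frac{\tau m_k}{\sqrt{L\kappa_k}}\Big\}\ge\min\Big\{1,\frac{\tau m_k}{\sqrt\kappa}\Big\}\ge\frac{m_k}{|S|}\min\Big\{1,\frac{\tau m}{\sqrt\kappa}\Big\}.$$

The weights $m_k/|S|$ are functions of $(X,Y)$, and they sum to one when $S\neq\emptyset$. So (11) implies

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\sum_k\frac{m_k}{|S|}\mathbf 1_{\mathcal A_k}\Big]\ge\frac{3\gamma}8-\frac\gamma8=\frac\gamma4.$$

Multiplying (13) by $a_k$ and summing gives

$$\bar{\mathcal E}\gtrsim\frac\epsilon L\min\Big\{1,\frac m{\sqrt{N\kappa}}\Big\}.$$

The expression on the right is at least $\epsilon/(2NI)$, because $L\le2\sqrt I$ and $\kappa\le I$. By (6), distributions outside $\mathcal P_G$ contribute only $O(\epsilon^2/(NI))$ to $\bar{\mathcal E}$. Fixing $\epsilon$ small enough completes the proof. ∎

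### A.3 Proof of the upper bound

Let $P\in\mathcal P_G$ and $\mu=\mathbb E_PX$. Each row $J_i$ has norm at most $\beta$, so $g_i-\mathbb E_Pg_i$ is uniformly sub-Gaussian by (T1). Also, $\mathbb E_P\tanh g_i=\mu_i$ is bounded away from $\pm1$. Chebyshev's inequality then bounds the mean of $g_i$, and we obtain

$$|\mathbb E_Pg_i|\lesssim1,\qquad\mathbb E_P\cosh^4g_i\lesssim1.\tag{14}$$

**Proof of Lemma 4.1.** The diagonal terms follow from $\mathbb E[\xi_i^2\mid X_{-i}]=\cosh^2g_i$.

For $i\ne j$, condition on all other items and let $p$ be the conditional law of $(X_i,X_j)$. Then

$$\mathbb E[\xi_i\xi_jf_if_j\mid X_{-ij}]=\frac14\sum_{x_i,x_j}x_ix_j\,r(x_i,x_j)f_i(x_j)f_j(x_i),\qquad r=\frac{p(x_i)p(x_j)}{p(x_i,x_j)}.$$

Put $t=J_{ij}$. The law $p$ is a product law tilted by $e^{tx_ix_j}$. Writing $\mathbb E_0$ for expectation under that product law,

$$r=\frac{\mathbb E_0e^{tx_iX_j}\ \mathbb E_0e^{tX_ix_j}}{e^{tx_ix_j}\ \mathbb E_0e^{tX_iX_j}}=1-t(x_i-\mathbb E_0X_i)(x_j-\mathbb E_0X_j)+O(t^2).$$

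The remainder is uniform because $|t|\le1/2$ and the variables are bounded. In particular, $r-1=O(|t|)$ and $\frac14\sum x_ix_j(r-1)=-t+O(t^2)$.

The constant term of $r$ contributes $\partial_jf_i\,\partial_if_j$. In the term containing $r-1$, replace $f_if_j$ by its value at any one of the four configurations. This costs

$$O\big(|t|\,(|f_i\,\partial_if_j|+|f_j\,\partial_jf_i|+|\partial_jf_i\,\partial_if_j|)\big).$$

Hence, at every configuration,

$$\mathbb E[\xi_i\xi_jf_if_j\mid X_{-ij}]=-J_{ij}f_if_j+O\big(J_{ij}^2(f_i^2+f_j^2)+(\partial_jf_i)^2+(\partial_if_j)^2\big).$$

Sum over $i\ne j$ and take expectations. The bounds $|f^\top Jf|\le\beta|f|^2$ and $\sum_jJ_{ij}^2\le\beta^2$ finish the proof. ∎

**Lemma A.2.** *Let $\mathcal R_i=\mathbb E_P[e_i^2\cosh^2g_i+\sum_j(\partial_je_i)^2]$. For suitable constants $R_0$ and $\lambda$,*

$$\mathbb E_{\mathcal D}\mathcal R_i\lesssim\frac{d_i}{n+d_i}.$$

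*Proof.* We always have $\mathcal R_i\lesssim1$. This follows from (14), the bound $|e_i|\le2$, and the bounded norms of the slopes of $g_i$ and $\hat g_i$. We may therefore assume $n_0\ge d_i$.

The event $\sum_{j\sim i}(\hat\mu_j-\mu_j)^2\le1$ fails with probability at most $d_i/n_0$, so its complement contributes an acceptable amount. Fix $\hat\mu$ in this event. Then $g_i=\omega^*\cdot z$, where

$$\omega^*=\big(\mathbb E_Pg_i+J_i\cdot(\hat\mu-\mu),\ (J_{ij})_{j\sim i}\big).$$

By (14), we can fix $R_0$ so that $|\omega^*|\le R_0$.

We next show that the design is well conditioned. Since $\mathbb E[\xi_j\mid X_{-j}]=0$ and $\mathbb E[X_j\xi_j\mid X_{-j}]=1$, we have $\operatorname{Cov}(a\cdot X,a\cdot\xi)=|a|^2$. Lemma 4.1 with constant functions, together with (14), gives $\mathbb E(a\cdot\xi)^2\lesssim|a|^2$. Thus $\operatorname{Var}(a\cdot X)\gtrsim|a|^2$. For $a=(a_0,a')\in\mathbb R^{d_i}$, we also have $|\mathbb E_P\,a\cdot z-a_0|\le|a'|$. With (T1), these bounds yield

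$$|a|\lesssim\|a\cdot z\|_{L^2(P)}\le\|a\cdot z\|_{L^4(P)}\lesssim|a|.\tag{15}$$

Let $|\omega|\le R_0$ and $a=\omega-\omega^*$. By (15), Chebyshev and Cauchy–Schwarz, there is a constant $R_1$ such that the event $\{|\omega\cdot z|\le R_1,\ |\omega^*\cdot z|\le R_1\}$ carries at least half of $\mathbb E_P(a\cdot z)^2$. The derivative of $\tanh$ is bounded below on $[-R_1,R_1]$. Hence, for a constant $\lambda>0$,

$$\mathbb E_P\big[(\tanh(\omega\cdot z)-X_i)\,a\cdot z\big]=\mathbb E_P\big[(\tanh(\omega\cdot z)-\tanh(\omega^*\cdot z))\,a\cdot z\big]\ge\lambda|a|^2.$$

We now use the standard stochastic approximation argument [16]. Put $s_t=\mathbb E|\omega_t-\omega^*|^2$. Expanding the square in (1), and using $|z|^2\le4d_i$, gives

$$s_{t+1}\le(1-2/t)s_t+\frac{16d_i}{\lambda^2t^2}.$$

By induction, $s_{t+1}\le16d_i/(\lambda^2t)$.

Finally, let $a=\omega_{n_0+1}-\omega^*$. Since $\tanh$ and its derivative are $1$-Lipschitz,

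$$|e_i|\le|a\cdot z|,\qquad|\partial_je_i|\le|a_j|+|J_{ij}|\,(|a\cdot z|+2|a_j|)\quad(j\sim i).$$

All other derivatives of $e_i$ vanish. Now (14) and (15) give $\mathcal R_i\lesssim|a|^2$, and the lemma follows. ∎

**Proof of Theorem 3.3(b).** By (2), Cauchy–Schwarz, and Lemmas 4.1 and A.2,

$$\mathbb E_{\mathcal D}\,d_{\rm TV}(PQ,P)^2\lesssim\sum_iw_i^2\frac{d_i}{n+d_i}=\frac1W.$$

Markov kernels contract total variation. Telescoping therefore gives a constant $c_3$ such that

$$\mathbb E_{\mathcal D}\,d_{\rm TV}(PQ^t,P)\le c_3t/\sqrt W\qquad\text{for all }t.\tag{16}$$

It remains to show that $T\asymp m$ steps produce $m$ new items.

Since $I\ge\underline d\kappa$, we have $\max_iw_i\le1/(\underline d\kappa)$. We also have $\mathbb E\,\hat g_i(X)^2\lesssim1$, where the expectation includes the data. Indeed, either $\hat g_i=0$, or $n_0\ge d_i$ and $\mathbb E_P\hat g_i^2\lesssim1+\sum_{j\sim i}(\hat\mu_j-\mu_j)^2$.

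Let $\zeta\in(0,1)$ be a small constant. Choose $R_2$ with $\Pr(|\hat g_i(X)|>R_2)\le\zeta$ for all $i$ and $P$, and set

$$p_0=\frac{1-\tanh R_2}2,\qquad T=\Big\lceil\frac m{\zeta p_0}\Big\rceil.$$

Take the constant $c$ in the theorem small enough that $T\max_iw_i\le\zeta$.

If $c_3T/\sqrt W>\zeta$, the claimed error bound is of constant order, and we output the all-ones vector. The number of unclicked items has mean at least $(1-\pi_+)I$ and variance at most $\Lambda I$. Since $1\le m\le cI$, Chebyshev's inequality shows that this filter is $m$-novel when $c$ is small.

Otherwise, run EditCF from $Y^0=X$. At step $t$, draw $i_t\sim w$ and an independent uniform variable $V_t\in[0,1]$. Set item $i_t$ to $1$ exactly when $V_t\le(1+\tanh\hat g_{i_t}(Y^{t-1}))/2$. Among the steps with $V_t\le p_0$, call step $t$

- a *candidate* if $X_{i_t}=-1$;
- *spoiled* if $|\hat g_{i_t}(Y^{t-1})|>R_2$, or if item $i_t$ is also drawn at another step.

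Each unspoiled candidate contributes a distinct new item to $Y=Y^T$.

By (16), the law of $(\mathcal D,Y^{t-1})$ is within total variation distance $\zeta$ of the law of $(\mathcal D,X)$. The expected number of spoiled steps is therefore at most $3\zeta p_0T$.

Given $X$, the number of candidates is binomial with $T$ trials and success probability $p_0\sum_iw_i\mathbf 1\{X_i=-1\}$. After division by $p_0T$, this number has mean at least $1-\pi_+$. By (T1), its variance is at most

$$\frac1{p_0T}+\Lambda\max_iw_i\le(1+\Lambda)\zeta.$$

Markov's and Chebyshev's inequalities show that, with probability $1-O(\zeta)$, the number of new items is at least

$$\frac{(1-\pi_+)p_0T}2\ge\frac{(1-\pi_+)m}{2\zeta}.$$

For $\zeta$ small enough, the filter is thus $m$-novel. By (16), its error is at most $c_3T/\sqrt W\lesssim m/\sqrt{I+n\kappa}$. ∎
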